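# Optimal conditioning in the sparse identification of interaction kernels in aggregation-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression recovers the interaction kernel of an aggregation-diffusion equation from a linear system $\mathbf A\mathbf c=\mathbf b$. Its accuracy is governed by the singular values of the column submatrices $\mathbf A_I$. We determine how large these can be when the initial datum and the dictionary are both chosen freely. Consider diffusion $\Delta\rho^m$ with $m\ge1$ on the circle, potentials bounded in $C^4$, and $L^2$-orthonormal dictionaries of $n$ forces. For $2\le s\le n$, the best possible value of $\min_{|I|=s}\sigma_{\min}(\mathbf A_I)$ is comparable to $\sqrt{s_*/n}\,\Lambda_m(s_*)$, where $s_*=s\log(en/s)$. Here $\Lambda_m(r)=r^{-1-\min\{m,\,2,\,4/(m-1)\}}$ for $m\ne3$, while $\Lambda_3(r)$ is of order $r^{-3}\log\log r$. The optimal data and dictionaries depend on the potentials only through their bound. For $m>1$, the upper bounds extend to radial kernels on tori of any dimension, with a logarithmic loss at $m=2,3$.

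## 1 Introduction

We study the identification of the interaction potential $W$ from one solution of

$$
\partial_t\rho=\Delta\rho^m+\nabla\cdot(\rho u),\qquad u=\nabla V+\nabla W*\rho,\qquad \rho(0)=\rho_0, \tag{1.1}
$$

on $[0,T]\times\mathbb T^d$. Here $m\ge1$, $V$ is a confinement potential and $\rho_0$ is a probability density. Equations of this form describe cell populations, swarms and opinion dynamics.

Carrillo, Estrada-Rodriguez, Mikolás and Tang [5] expand the unknown force in a dictionary of size $n$ and minimize a quadratic error functional. They solve the resulting system $\mathbf A\mathbf c=\mathbf b$ by a sparse greedy algorithm. If the support $I$ is found correctly, they bound the coefficient error by a multiple of

$$
\sqrt{n|I|}\;\sigma_{\min}(\mathbf A_I)^{-2}\,(\Delta x+\Delta t), \tag{1.2}
$$

assuming that $\sigma_{\min}(\mathbf A_I)$ is bounded below [5, Section 4.2]. They also find nearly parallel columns in all their experiments. The matrix depends on $\rho_0$ and on the dictionary, so one may hope to do better by choosing these well. We ask how much can be gained.

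The answer is expressed through $\theta=\min\{m,2,4/(m-1)\}$ and the function

$$
\Lambda_m(r)=\begin{cases}r^{-1-m},&1\le m\le2,\\ r^{-3},&2\le m<3,\\ r^{-3}\log\log(16r),&m=3,\\ r^{-1-4/(m-1)},&m>3.\end{cases}
$$

Let $d=1$, the setting of the error analysis in [5], and let the potentials be bounded in $C^4$. We show that the $r$-th eigenvalue of the error functional is at most $C\Lambda_m(r)$ for every initial datum, and that this order is attained. For orthonormal dictionaries we then find the optimal value of $\min_{|I|=s}\sigma_{\min}(\mathbf A_I)$, up to constants, for all $2\le s\le n$. In particular, whatever the experiment, some support of size $s$ makes the prefactor in (1.2) at least

$$
c\,n^{3/2}s^{1/2}s_*^{-1}\Lambda_m(s_*)^{-2},\qquad s_*=s\log(en/s).
$$

Our optimal experiment changes with $m$. For $m\le2$ it is a spike on a uniform background. For $m>2$, $m\neq 3$, it is a comb of bumps with slowly varying spacing. The bumps are of unit height and short-lived when $m<3$, and low and long-lived when $m>3$. At $m=3$, successive generations of ever faster fronts sweep the same region, and each contributes a comparable amount. There is room for about $\log\log r$ generations.

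The closest work on the error functional is due to Lang and Lu. They introduced it for linear diffusion [13] and proved that the associated operator is compact [14]. Nickl, Pavliotis and Ray [15] and Castre and Nickl [6] obtain stability estimates for linear diffusion when the Fourier coefficients of $\rho_0$ decay slowly. Example 1 below uses their observation that these coefficients persist for a short time. We are not aware of earlier sharp bounds over all initial data.

Our upper bounds are space-time regularity estimates that are uniform in the datum. The truncation argument in Section 3.1 is standard, and related dissipation bounds underlie the Sobolev theory of Gess [8] and Gess, Sauer and Tadmor [9]. It loses a logarithm at $m=2$ and $m=3$, the two nonlinear exponents used in the experiments of [5]. There we use the Aronson–Bénilan inequality [1], whose extension to equations with drift appears in [11]. To our knowledge, the sharp double logarithm is new even for the porous medium equation without drift. The passage from eigenvalues to sparse vectors uses packing and random projection arguments from compressed sensing [2, 7].

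Section 2 states the results. Section 3 proves the upper bounds on the spectrum, and Section 4 constructs the optimal experiments. Section 5 treats sparse vectors, and Section 6 lists open questions. The longer arguments for $m=2,3$ are in the appendices.

## 2 The error functional and its optimal conditioning

### 2.1 Notation

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\mathrm e(x)=e^{2\pi ix}$, $\hat f(\xi)=\int f(x)\mathrm e(-\xi x)\,dx$, and

$$
\Delta^2_\varepsilon f(x)=f(x+\varepsilon)+f(x-\varepsilon)-2f(x).
$$

For $m>1$ the pressure is $p=\frac m{m-1}\rho^{m-1}$. In one dimension it satisfies

$$
p_t=(m-1)p(p_{xx}+u_x)+p_x^2+up_x. \tag{2.1}
$$

An *initial datum* is any bounded probability density. No uniform bound on its height or derivatives is imposed. The potentials are smooth, and we use one of two bounds:

- **(H1)** $\|\nabla V\|_\infty+\|\nabla W\|_\infty+\|\Delta V\|_1+\|\Delta W\|_1\le L$.
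- **(H2)** $d=1$ and $\|V\|_{C^4}+\|W\|_{C^4}\le L$.

The $C^4$ norm is the sum of the supremum norms of the derivatives, so (H2) implies (H1). Positive constants $c,C$ depend only on $m,d,T,L$.

### 2.2 Main results

For $\psi\in L^2(0,\frac12)$, let $K_\psi(x)=\psi(|x|)x/|x|$ for $|x|<\frac12$, and $K_\psi=0$ elsewhere on $\mathbb T^d$. Define

$$
Q(\psi)=\frac1T\int_0^T\!\!\int_{\mathbb T^d}|K_\psi*\rho|^2\rho\,dx\,dt .
$$

This is the error functional $\tilde{\mathcal E}_\infty$ of [5], evaluated at the force $\nabla W+K_\psi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues on $L^2(0,\frac12)$.

**Theorem 2.1.** *Let $m\ge1$ and assume (H2).*

*(a) For every initial datum and every $r\ge1$, we have $\lambda_r\le C\Lambda_m(r)$.*

*(b) For every $r\geq1$ there are an initial datum and an $r$-dimensional space $E$, depending only on $m,T,L,r$, such that $Q(\psi)\ge c\Lambda_m(r)\|\psi\|_2^2$ on $E$.*

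A *dictionary* is an orthonormal family $\psi_1,\dots,\psi_n$ in $L^2(0,\frac12)$. With this normalization, coefficient errors equal $L^2$ errors of the force profile. The regression matrix is the symmetric matrix with $\mathbf c^\top\mathbf A\mathbf c=Q(\sum c_i\psi_i)$. For any matrix $\mathbf B$, put

$$
\sigma_s(\mathbf B)=\min\{\|\mathbf B\mathbf c\|:\ \|\mathbf c\|=1,\ \|\mathbf c\|_0\le s\}.
$$

Thus $\sigma_s(\mathbf A)=\min_{|I|=s}\sigma_{\min}(\mathbf A_I)$, and $\sigma_s(\mathbf A^{1/2})^2$ is the coercivity constant of $Q$ on $s$-sparse vectors.

**Theorem 2.2.** *Let $m\ge1$, assume (H2), and let $2\le s\le n$, $s_*=s\log(en/s)$ and $\gamma\in\{\frac12,1\}$.*

*(a) For every initial datum and every dictionary of size $n$,*

$$
\sigma_s(\mathbf A^\gamma)\le C\sqrt{s_*/n}\;\Lambda_m(s_*)^\gamma .
$$

*(b) There are an initial datum and a dictionary of size $n$, depending only on $m,T,L,n,s$, for which*

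$$
\sigma_s(\mathbf A^\gamma)\ge c\sqrt{s_*/n}\;\Lambda_m(s_*)^\gamma .
$$

**Theorem 2.3.** *Let $d\ge1$ and $m>1$, or $d=m=1$, and assume only (H1). Then Theorems 2.1(a) and 2.2(a) remain valid, provided $\Lambda_m(r)$ is replaced by $r^{-3}\log(2r)$ when $m\in\{2,3\}$.*

**Remark 2.4.** Theorem 2.2(a) limits every solver for the linear system. Let $\mathbf c$ attain $\sigma_s(\mathbf A)$. Both vectors $\pm\delta\mathbf c/\sigma_s(\mathbf A)$ fit the right-hand side $0$ up to an error of norm $\delta$. So the worst-case error of any solver on $s$-sparse vectors, at noise level $\delta$, is at least $\delta/\sigma_s(\mathbf A)$.

### 2.3 Standard facts

We use the following facts from the theory of degenerate diffusion [3, 4, 16, 17].

**(F1)** Equation (1.1) has a unique bounded weak solution. It is smooth and positive if $\rho_0$ is. In general it is the $L^2$ limit of a uniformly bounded sequence of smooth positive solutions, so upper bounds need only be proved for those.

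**(F2)** For a prescribed drift $u$ that is smooth in space, the comparison principle holds. In particular, a sum of solutions with disjoint supports is the solution with the summed datum.

**(F3)** Let $f,\tilde f$ be compactly supported solutions on $\mathbb R$ with the same datum, of mass $\mu$, and with drifts $u,\tilde u$. If $\tilde u$ is $L$-Lipschitz in space, then

$$
|\hat f_t(\xi)-\hat{\tilde f}_t(\xi)|\le2\pi|\xi|\mu\,d_2(f_t/\mu,\tilde f_t/\mu)\le 2\pi|\xi|\mu\, e^{Lt}\int_0^t\sup_{\operatorname{supp}f_{t'}}|u-\tilde u|\,dt' .
$$

The second inequality is the usual stability estimate in the 2-Wasserstein distance; compare [16] and [5, Section 3.3].

## 3 Upper bounds on the spectrum

### 3.1 Arbitrary dimension

**Proposition 3.1.** *Under the hypotheses of Theorem 2.3, $\sum_j\lambda_j\le C$ and $\sum_{j>r}\lambda_j\le Cr^{-\theta}$. The second bound has an additional factor $\log(2r)$ if $m\in\{2,3\}$.*

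*Proof.* **Step 1: dissipation at one level.** For $h>0$, define $G$ by $G''=\mathbf 1_{[h,2h]}$, $G(0)=0$ and $G'(2h)=0$. Both $|G(\rho)|$ and $|\rho G'(\rho)|$ are at most $\min(h\rho,2h^2)$, and

$$
\frac d{dt}\int G(\rho)=-m\int G''(\rho)\rho^{m-1}|\nabla\rho|^2-\int G''(\rho)\rho\,u\cdot\nabla\rho. \tag{3.1}
$$

For $h\le1$, write the drift term as $\int(\rho G'-G)\nabla\cdot u$, which is $O(h^2)$. For $h\ge1$, Young's inequality bounds it by half the dissipation plus $C\int G''\rho^{3-m}\le Ch$. Integrating in time gives

$$
\int_0^T\!\!\int_{\{h\le\rho\le2h\}}|\nabla\rho|^2\le Ch^{2-m}\min(1,h). \tag{3.2}
$$

**Step 2: reduction to an approximation problem.** For $0<y<\frac12$, set

$$
g[f](x,y)=y^{d-1}\int_{S^{d-1}}\omega f(x-y\omega)\,d\omega=-\int_{B_y(x)}\nabla f .
$$

Then $K_\psi*f(x)=\int\psi(y)g[f](x,y)\,dy$. Let $\varepsilon=1/(2r)$, and let $\Pi$ be the projection onto step functions with $r$ cells of length $\varepsilon$. By the min-max principle and Parseval's identity,

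$$
\sum_{j>r}\lambda_j\le\operatorname{tr}(Q|_{\ker\Pi})\le\frac1T\int_0^T\sup_x\|(1-\Pi)g[\rho_t](x,\cdot)\|_2^2\,dt. \tag{3.3}
$$

Polar coordinates give $\|\partial_yg[f]\|_{L^q(dy)}\le C\|\nabla f\|_q$ for $q=1,2$. Estimating cell by cell, we obtain

$$
\|(1-\Pi)g[f]\|_2^2\le C\min\{\|f\|_\infty^2,\ \varepsilon^2\|\nabla f\|_2^2,\ \varepsilon\|\nabla f\|_1^2\}. \tag{3.4}
$$

Since $g[f](x,0)=0$, this also holds with $\Pi=0$ and $\varepsilon=\frac12$. That choice will bound the full trace.

**Step 3: splitting by height.** Put $a=\varepsilon^{\theta/2}$ and write $\rho=f_1+f_2+f_3$, where $f_1=\min(\rho,a)$ and $f_3=(\rho-1/\varepsilon)_+$. Apply the three bounds in (3.4) to the three pieces.

The first piece contributes $C\varepsilon^\theta$. By (3.2), summed over dyadic $h$, the second contributes

$$
C\varepsilon^2\Big(\sum_{a/2\le h\le1}h^{3-m}+\sum_{1\le h\le1/\varepsilon}h^{2-m}\Big).
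$$

This is at most $C\varepsilon^\theta$, with an additional factor $\log(1/\varepsilon)$ if $m\in\{2,3\}$.

For the third piece, $\|\nabla f_3\|_1^2\le\int_{\{\rho>1/\varepsilon\}}|\nabla\rho|^2/\rho$. If $m>1$, its contribution is therefore at most $C\varepsilon\sum_{h\ge1/(2\varepsilon)}h^{1-m}\le C\varepsilon^m$.

If $d=m=1$, we use $\|g[f_3]\|_2\le C\|f_3\|_2$ instead. At a time when $\max\rho\ge2h\ge2$, the density crosses $[h,2h]$, and $|\{\rho\ge h\}|\le1/h$. Cauchy–Schwarz then gives $\int_{\{h\le\rho\le2h\}}\rho_x^2\ge h^3$. By (3.2), these times have measure at most $Ch^{-2}$. Since $\|f_3\|_2^2\le(\max\rho)\mathbf 1_{\{\max\rho>1/\varepsilon\}}$, a dyadic sum gives $\int_0^T\|f_3\|_2^2\,dt\le C\varepsilon$. ∎

As $r\lambda_{2r}\le\sum_{j>r}\lambda_j$, this proves the eigenvalue bound in Theorem 2.3, and Theorem 2.1(a) for $m\notin\{2,3\}$.

**Remark 3.2 (Coherence).** Take the dictionary of $n$ normalized step functions, as in [5, Example 1], and put $\varepsilon=1/(2n)$. The difference $g[f](x,\cdot+\varepsilon)-g[f](x,\cdot)$ also obeys (3.4). Hence $\sum_iQ(\psi_{i+1}-\psi_i)\le Cn^{-\theta}\log(2n)$, and

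$$
\sum_i\|\mathbf A(e_{i+1}-e_i)\|^2\le C\|\mathbf A\|_{\rm op}\,n^{-\theta}\log(2n).
$$

On the other hand, $\sum_i\|\mathbf Ae_i\|^2\ge\|\mathbf A\|_{\rm op}^2$. Comparing the two sums shows that, for every datum with $\mathbf A\neq0$, the squared coherence is at least $1-Cn^{-\theta}\log(2n)/\|\mathbf A\|_{\rm op}$.

### 3.2 The critical exponents

**Proposition 3.3.** *Assume (H2). For every initial datum and $0<\varepsilon\le1$,*

$$
\int_0^T\|\Delta_\varepsilon^2\rho_t\|_2^2\,dt\le\begin{cases}C\varepsilon^2,&m=2,\\ C\varepsilon^2\log\log(16/\varepsilon),&m=3.\end{cases}
$$

The proof is in Appendix A. To finish Theorem 2.1(a), use the orthonormal basis $\psi_\xi(y)=2\sin(2\pi\xi y)$, $\xi\ge1$. It satisfies $|K_{\psi_\xi}*\rho|\le2|\hat\rho(\xi)|$, so

$$
r\lambda_{2r}\le\sum_{\xi>r}Q(\psi_\xi)\le C\int_0^T\sum_{\xi>r}|\hat\rho_t(\xi)|^2dt\le Cr\int_0^{1/r}\!\!\int_0^T\|\Delta^2_\varepsilon\rho_t\|_2^2\,dt\,d\varepsilon\le Cr\Lambda_m(r).
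$$

## 4 Optimal experiments

We now prove Theorem 2.1(b). For each large integer $k$, it suffices to find a datum and a space of dimension at least $ck$ on which $Q(\psi)\ge c\Lambda_m(k)\|\psi\|_2^2$.

Call a drift *admissible* if $\sup_t\|u(t)\|_{C^3}\le L$. Under (H2), the drift of every solution is admissible. Let $X_t$ be the flow of $-u$. Then $\|X_t-\mathrm{id}\|_{C^3}\le Ct$ for $t\le1$.

### 4.1 The range $1\le m\le2$

**Example 1 (A spike).** Let $\rho_0=\frac12+\frac k2\mathbf 1_{\{|x|\le1/(2k)\}}$. By comparison, $c\le\rho\le Ck$. For $1\le|\xi|\le k/2$ we have $\hat\rho_0(\xi)\ge1/\pi$ and

$$
|\partial_t\hat\rho_t(\xi)|\le C\xi^2\int\rho^m+C|\xi|\le Ck^{m+1}.
$$

Thus $|\hat\rho_t(\xi)|\ge\frac14$ for $t\le ck^{-m-1}$. Since $\rho\ge c$, Parseval's identity gives $Q(\psi)\ge ck^{-m-1}\|\psi\|_2^2$ on the span of $\sin(2\pi\xi y)$, $1\le\xi\le k/2$.

### 4.2 The range $m>2$

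Here the datum has two parts. A finely structured source produces a force, and a distant bump measures it.

**Lemma 4.1.** *Let $u$ be admissible and let the initial pressure be $a_0(\delta_0^2-(x-x_0)^2)_+$. Put $z=x-X_t(x_0)$ and $\varkappa=C(1+a_0)$. For $t\le1$, the solution on $\mathbb R$ satisfies*

$$
a_0e^{-\varkappa t}(\delta_0^2e^{-2\varkappa t}-z^2)_+\le p\le a_0e^{\varkappa t}(\delta_0^2e^{2\varkappa t}-z^2)_+ .
$$

*Proof.* In the variable $z$ the drift is $\tilde u=u(t,X_t(x_0)+z)-u(t,X_t(x_0))$. It satisfies $|\tilde u|\le L|z|$ and $|\tilde u_z|\le L$. Substitute $a(t)(\delta(t)^2-z^2)_+$ in (2.1). It is a supersolution if

$$
a'=(m-1)La,\qquad \delta'=(2a+L)\delta,
$$

and a subsolution if

$$
a'=-(m-1)(2a+L)a,\qquad \delta'=-L\delta .
$$

The corresponding $\rho^m$ is $C^1$ across the free boundary, so the inequalities hold weakly. Apply (F2). ∎

**Lemma 4.2.** *There is $\tau_0\in(0,\min(1,T)]$, depending only on $m,T,L$, with the following property. Let $\nu_0\geq0$ be bounded with mass at most $\frac12$, let $\tau\le\tau_0$, and let $\Xi\subset\mathbb Z$ be finite. Suppose that, for every admissible drift, the solution $\nu_t$ stays supported in $I_0=[-0.01,0.01]$ up to time $\tau$, and*

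$$
\int_0^\tau|\hat\nu_t(\xi)|^2dt\ge\kappa\qquad(\xi\in\Xi).
$$

*Then there are an initial datum and a space $E$, independent of $V,W$, such that $\dim E\ge c|\Xi|$ and $Q(\psi)\ge c\kappa\|\psi\|_2^2$ on $E$.*

*Proof.* Add to $\nu_0$ a bump as in Lemma 4.1, with $x_0=\frac14$ and $\delta_0=0.04$. Choose $a_0\asymp1$ so that the total mass is one. If $\tau_0$ is small, this bump stays supported in $[0.2,0.3]$ and is at least $c$ on $[0.23,0.27]$. Applying (F2) with the drift of the true solution shows that $\rho$ is the sum of $\nu$ and this bump.

Let $\psi$ be supported in $Z=[0.24,0.26]$, and regard it as a function on $\mathbb T$. Then $\psi*\nu$ is supported in $[0.23,0.27]$, and $K_\psi*\rho=\psi*\nu$ on that interval. Replacing $\Xi$ by $\Xi\cup(-\Xi)$, we get

$$
Q(\psi)\ge c\int_0^\tau\|\psi*\nu_t\|_2^2\,dt\ge c\kappa\sum_{\xi\in\Xi}|\hat\psi(\xi)|^2 .
$$

The last sum is a quadratic form on $L^2(Z)$ with norm at most $1$, rank at most $|\Xi|$ and trace $|Z||\Xi|$. So at least $|Z||\Xi|/2$ of its eigenvalues are at least $|Z|/2$. Let $E$ be spanned by their eigenfunctions. ∎

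The next example uses the classical fact that a chirp has a flat spectrum [12]. The point is that flatness survives the unknown deformation $X_t$, even over times of order one.

**Example 2 (A chirped comb, $m>2$, $m\neq3$).** Let $Y(v)=(v+v^2/4)/200$ and $y_j=Y(j/k)$ for $1\le j\le k$. Set $\tau=\tau_0k^{-2}$ if $m<3$, and $\tau=\tau_0$ if $m>3$. At each $y_j$ place a bump with $a_0=1/\tau$ and $\delta_0=\eta/k$. We fix $\tau_0$ small, then $\eta$ small, and finally take $k$ large.

Each bump has mass $\mu=c_m\delta_0(\delta_0^2/\tau)^{1/(m-1)}$, so $k\mu\le\frac12$. By Lemma 4.1, up to time $\tau$ the $j$-th bump stays within $C\eta/k$ of $X_t(y_j)$. The bumps therefore remain disjoint and inside $I_0$.

Fix $t\le\tau$ and $150k\le\xi\le170k$, and put $f(x)=\xi X_t(Y(x/k))$. On $[0,k]$ we have

$$
f'(0)\in[0.7,0.9],\qquad f'(k)\in[1.1,1.3],\qquad f''\asymp k^{-1},\qquad|f'''|\le Ck^{-2}.
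$$

So $f'(x_*)=1$ at a unique point $x_*$, at distance at least $ck$ from both ends. We claim that

$$
\Big|\sum_{j\le k}\mathrm e(f(j))\Big|\ge c\sqrt k,\qquad\max_{J\le k}\Big|\sum_{j\le J}\mathrm e(f(j))\Big|\le C\sqrt k . \tag{4.1}
$$

The Kusmin–Landau inequality [10, Theorem 2.1] bounds such a sum over an interval by $C/\delta$, provided $f'$ is monotone and at distance at least $\delta$ from $\mathbb Z$ there. Hence intervals on either side of the window $|j-x_*|\le B\sqrt k$ contribute $O(\sqrt k/B)$. Taking $B=1$ gives the second bound in (4.1).

Inside the window, expand $f(j)-j$ to second order at $x_*$ and compare the sum with an integral. Its modulus is

$$
\Big|\int_{-B\sqrt k}^{B\sqrt k}\mathrm e\big(f''(x_*)v^2/2\big)\,dv\Big|+O_B(1)=f''(x_*)^{-1/2}+O(\sqrt k/B)+O_B(1).
$$

A large fixed $B$ gives the first bound in (4.1).

Now write $\hat\nu_t(\xi)=\mu\sum_j\alpha_j\mathrm e(-f(j))$, where $\mu\alpha_j$ is the Fourier transform of the $j$-th bump in its moving frame. The support bound gives $|\alpha_j-1|\le C\eta$. In their moving frames, neighbouring bumps have the same datum, and their drifts differ by at most $C|z|/k\le C\eta k^{-2}$ on the supports. By (F3), $|\alpha_{j+1}-\alpha_j|\le C\eta/k$.

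Summation by parts and (4.1) yield $|\hat\nu_t(\xi)|\ge(c-C\eta)\mu\sqrt k$. For small $\eta$ it follows that

$$
\int_0^\tau|\hat\nu_t(\xi)|^2dt\ge c\,\tau k^{-1}(k^2\tau)^{-2/(m-1)}\ge c\Lambda_m(k).
$$

Lemma 4.2 completes this case.

### 4.3 The exponent $m=3$

The building block is the following solution, constructed in Appendix B.

**Proposition 4.3.** *There are a constant $B\geq1$ and numbers $R_j\to\infty$, with $R_j^{11}\le R_{j+1}\le R_j^{12}$, such that the following holds for large $j$ and $R=R_j$. There is a solution $\beta\ge0$ of $\beta_t=(\beta^3)_{xx}$ on $(0,1]\times\mathbb R$, supported in $|x|<R$, with mass at most $R^2$ and pressure at most $R^2/(8t)$, for which*

$$
\mathcal S(\zeta)=\int_{R^{-4}}^1|\hat\beta_t(\zeta)|^2dt\qquad\text{satisfies}\qquad\int_{1/B}^B\mathcal S(\zeta)\,d\zeta\ge cRj .
$$

**Example 3 (An array of cascades).** Choose the largest $j$ with $R=R_j\le k^{1/10}$, so that $j\asymp\log\log k$. Let $N=\lfloor k/(1000BR)\rfloor$, and let $\vartheta_1,\dots,\vartheta_N$ be equally spaced from $1/(2B)$ to $B$. Put $k_i=k/\vartheta_i$ and $\tau=(2BR/k)^2$. Define

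$$
\beta_i(t,x)=\frac1{k_i\sqrt\tau}\,\beta\big(R^{-4}+t/\tau,\ k_i(x-x_i)\big),\qquad0\le t\le\tau'=(1-R^{-4})\tau .
$$

These functions solve the equation without drift. We can choose the centres $x_i$ so that their supports stay disjoint and inside $[-10^{-3},10^{-3}]$. Their total mass is at most $\frac12$, and their initial pressure is at most $R^4$.

For $k\le\xi\le2k$, let $v_i=\hat\beta_i(\cdot,\xi)\in L^2(0,\tau')$. Then $\|v_i\|^2=k_i^{-4}\mathcal S(\vartheta_i\xi/k)$. The points $\vartheta_i\xi/k$ form a grid of spacing comparable to $1/N$ that covers $[1/B,B]$. The mass and support bounds give $|\mathcal S'|\le CR^5$. Therefore

$$
\sum_i\|v_i\|^2\ge ck^{-4}(NRj-CR^5)\ge ck^{-3}j .
$$

Take independent uniform signs $\epsilon_i$, and keep $\beta_i$ when $\epsilon_i=1$. Put $v=\sum v_i$ and $X=\sum\epsilon_iv_i$. Since $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, the Paley–Zygmund inequality gives $\|X\|^2\ge\frac12\sum\|v_i\|^2$ with probability at least $\frac1{12}$.

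The retained sum is $(v+X)/2$. As $X$ is symmetric and $\max_\pm\|v\pm X\|\ge\|X\|$, its squared norm is at least $ck^{-3}j$ with probability at least $\frac1{24}$. So one selection works for a set $\Xi$ of at least $k/24$ frequencies. Let $\nu_0$ be the initial value of that selection.

It remains to restore the drift. The initial pressure lies below a parabola as in Lemma 4.1, with $x_0=0$, $\delta_0=1/200$ and $a_0=CR^4$. Since $R^4\tau\to0$, the source stays in $I_0$. By (F3), the drift changes $\hat\nu(\cdot,\xi)$ by a function whose squared $L^2(0,\tau')$ norm is at most

$$
Ck^2\tau^3\le CR^6k^{-4}=o(k^{-3}).
$$

Lemma 4.2 applies with $\kappa=ck^{-3}\log\log k$. This completes the proof of Theorem 2.1. ∎

## 5 Restricted singular values

*Proof of Theorem 2.2(a) and its counterpart in Theorem 2.3.* Write $\Lambda$ for the relevant rate. The eigenvalues of $\mathbf A$ satisfy $\lambda_j(\mathbf A)\le\lambda_j\le C\Lambda(j)$. In every case,

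$$
\sum_{j>r}\Lambda(j)^{2\gamma}\le Cr\Lambda(r)^{2\gamma},\qquad\Lambda(j)\le(r/j)^3\Lambda(r)\quad(j\le r).
$$

If $s>n/4$, the min-max principle gives $\sigma_s(\mathbf A^\gamma)\le\lambda_s^\gamma$, which suffices. If $s_*$ is bounded, so is $n$, and the claim follows from $\lambda_1\le C$. Assume therefore that $s\le n/4$ and that $s_*$ is large.

Let $s'=\lfloor s/2\rfloor$. By [7, Lemma 10.12], there are at least $(n/(4s'))^{s'/2}\ge e^{cs_*}$ subsets of $\{1,\dots,n\}$ of size $s'$ whose pairwise intersections have size less than $s'/2$. Their normalized indicators form a family $\mathcal F$ of unit vectors at mutual distance at least $1$.

Let $r=\lfloor c_1s_*\rfloor$ with $c_1$ small, and let $\Pi$ project onto the top $r$ eigenvectors of $\mathbf A$. For a uniformly random signed permutation $U$ and a unit vector $\mathbf c$, we have $\mathbb E\|\mathbf BU\mathbf c\|^2=\|\mathbf B\|_{\rm HS}^2/n$ for every matrix $\mathbf B$. By Markov's inequality, there is a $U$ such that at least half of the vectors $\mathbf c\in U\mathcal F$ satisfy

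$$
\|\Pi\mathbf c\|\le2\sqrt{r/n},\qquad\|\mathbf A^\gamma(1-\Pi)\mathbf c\|\le\delta:=C\sqrt{r/n}\,\Lambda(r)^\gamma .
$$

For these vectors, $\mathbf A^\gamma\Pi\mathbf c$ lies in an $r$-dimensional ellipsoid with semi-axes $\delta(r/j)^3$, $j\le r$. By volume comparison, it can be covered by $3^r(r^r/r!)^3\le(3e^3)^r$ balls of radius $\delta$.

If $c_1$ is small, two of the vectors, $\mathbf c$ and $\mathbf c'$, have images in the same ball. Their difference is $s$-sparse, has norm at least $1$, and satisfies $\|\mathbf A^\gamma(\mathbf c-\mathbf c')\|\le4\delta$. ∎

*Proof of Theorem 2.2(b).* Let $r=\min(n,\lceil Cs_*\rceil)$. By the restricted isometry property of random projections [2], some orthogonal projection $\Pi$ of rank $r$ in $\mathbb R^n$ satisfies

$$
\|\Pi\mathbf c\|\ge\tfrac12\sqrt{r/n}\,\|\mathbf c\|\qquad\text{for all }s\text{-sparse }\mathbf c .
$$

Take the datum and the space $E$ from Theorem 2.1(b). Choose a space $F$ of dimension $n-r$, orthogonal to $E$ and to the step functions with $N$ equal cells. The proof of Proposition 3.1 gives $Q(\psi)\le\delta_N\|\psi\|_2^2$ on $F$, where $\delta_N\to0$ uniformly in $V,W$.

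Let the dictionary be the image of the standard basis under an isometry $\mathbb R^n\to E\oplus F$ that maps the range of $\Pi$ onto $E$. Cauchy–Schwarz gives $\|\mathbf A-\Pi\mathbf A\Pi\|_{\rm op}\le C\sqrt{\delta_N}$. Hence, for unit $s$-sparse $\mathbf c$,

$$
\|\mathbf A^\gamma\mathbf c\|\ge c\Lambda_m(r)^\gamma\sqrt{r/n}-C\sqrt{\delta_N}.
$$

For $\gamma=\frac12$ this follows from the triangle inequality for $Q^{1/2}$. Take $N$ large and use $r\asymp s_*$. ∎

## 6 Conclusion and future work

On the circle, for potentials bounded in $C^4$ and orthonormal dictionaries, we have determined up to constants the best conditioning that any experiment can give the regression problem of [5]. The results concern the linear system and its worst support of a given size. They do not give minimax rates for estimators that work directly with noisy samples of the density.

Two questions remain. The first is the optimal rate for radial kernels when $d\ge2$, where Theorem 2.3 gives only an upper bound. The second is whether the logarithmic losses at $m=2,3$ can occur under (H1) alone.

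## Appendix A. Proof of Proposition 3.3

### A.1 Preliminary estimates

By (F1) we may assume that $\rho$ is smooth and positive. Differentiating (2.1) twice shows that $q=p_{xx}$ satisfies

$$
q_t=(m-1)pq_{xx}+(2mp_x+u)q_x+(m+1)(q^2+u_xq)+(2m-1)u_{xx}p_x+(m-1)u_{xxx}p .
$$

Let $y(t)=-\min_xq\ge0$. Periodicity and unit mass give $|p_x|\le y$ and $p\le C+y$. Evaluating at a minimum of $q$, we find $y'\le-(m+1)y^2+C(y+1)$ almost everywhere. Comparison with $\frac1{(m+1)t}+C'$, for large $C'$, yields

$$
q\ge-\frac1{(m+1)t}-C,\qquad|q|\le q+\frac Ct,\qquad p\le\frac Ct . \tag{A.1}
$$

With $I=[x-\varepsilon,x+\varepsilon]$, we also have the elementary bound

$$
|\Delta_\varepsilon^2f(x)|^2\le\varepsilon^2(\operatorname{osc}_If')^2\le2\varepsilon^2\operatorname{osc}_I(f'|f'|). \tag{A.2}
$$

In the rest of this appendix, $h=\varepsilon^2/t$ and $z=p/h$.

### A.2 The case $m=2$

Let $w(z)=\min(z,z^{-1/2})$ and $F(z)=\int_0^zw(v)\,dv/v\le3$. The equation gives

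$$
\frac d{dt}\int\rho F(z)=\int\rho\,w(z)\Big(\frac1t+q+u_x\Big).
$$

By (A.1), the bracket is at least $\frac2{3t}-C$. Since $p=2\rho$, it follows that

$$
\int_0^T\frac1t\int p\,w(z)\,dx\,dt\le C. \tag{A.3}
$$

Fix $t$ and let $f=\chi(p)$, where $\chi$ is smooth and convex, $\chi=0$ on $[0,h]$, and $\chi'=1$ on $[2h,\infty)$. Then $0\le p-f\le\min(p,2h)$, so $\|p-f\|_2^2\le4h\int p\,w(z)$.

Next, $f_{xx}\ge-C/t$ and $\int|f_x|f_{xx}=0$. Thus (A.2) gives

$$
\|\Delta^2_\varepsilon f\|_2^2\le C\varepsilon^3\int|f_x||f_{xx}|\le\frac{C\varepsilon^3}t\int_{\{p>h\}}|p_x| .
$$

Integration by parts and (A.1) show that

$$
\int_{\{p>h\}}\frac{p_x^2}{\sqrt p}=-2\int(\sqrt p-\sqrt h)_+\,q\le\frac Ct\int_{\{p>h\}}\sqrt p .
$$

By Cauchy–Schwarz, $\|\Delta_\varepsilon^2f\|_2^2\le Ch^{3/2}\int_{\{p>h\}}\sqrt p\le Ch\int p\,w(z)$. Altogether,

$$
\|\Delta^2_\varepsilon\rho\|_2^2\le\frac{C\varepsilon^2}t\int p\,w(z),
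$$

and (A.3) finishes this case.

### A.3 The case $m=3$

**Lemma A.1.** *Let $P$ be smooth and positive on $\mathbb T$. Put $\omega=\varepsilon|P'|/P$ and $\bar\omega=\min(\omega,1)$. Then*

$$
\|\Delta_\varepsilon^2\sqrt P\|_2^2\le C\varepsilon^2\int|P''|\,\bar\omega .
$$

*Proof.* Let $f=\sqrt P$, $U=P\operatorname{sgn}(P')\bar\omega^2$ and $J=|P'|\bar\omega^2+\varepsilon|P''|\bar\omega$. Then $U$ is Lipschitz and $|U'|\le2J$. We claim that $|\Delta^2_\varepsilon f(x)|^2\le C\int_IJ$.

If $\omega\le1$ on $I$, then $U=4\varepsilon^2f'|f'|$ there, and the claim follows from (A.2).

Otherwise let $P_*$ be the maximum of $P$ on $I\cap\{\omega\ge1\}$. At a maximizing point, $|U|=P_*$. Off this set $|(\log P)'|\le1/\varepsilon$, so $P\le e^2P_*$ on $I$. It therefore suffices to show that $\int_IJ\ge cP_*$.

If $|U|\le P_*/2$ somewhere in $I$, this follows from $|U'|\le2J$. If not, then $\bar\omega\ge c$ on $I$, and $J\ge\varepsilon^{-1}\bar\omega|U|\ge cP_*/\varepsilon$. This proves the claim.

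Integrating the claim gives $\|\Delta_\varepsilon^2f\|_2^2\le C\varepsilon\int J$. Finally, integrate the derivative of $P\operatorname{sgn}(P')\int_0^\omega\min(v,1)\,dv$ over $\mathbb T$. This yields $\int|P'|\bar\omega^2=2\varepsilon\int P''\bar\omega$, so $\int J\le3\varepsilon\int|P''|\bar\omega$. ∎

Now set

$$
l(z)=\log(e+z),\quad w(z)=\frac{\sqrt z}{\sqrt{e+z}\;l(z)},\quad F(z)=\int_0^z\frac{w(v)}v\,dv,\quad\mathcal D(t)=\int w(z)\Big(\frac1t+\frac{p_x^2}p\Big).
$$

By (2.1),

$$
\frac d{dt}\int F(z)=\int w(z)\Big(\frac1t+2q+2u_x+\frac{p_x^2}p\Big)-\int F(z)u_x .
$$

From (A.1) we have $\frac1t+2q\ge\frac1{2t}-C$ and $z\le C\varepsilon^{-2}$. In particular $F(z)\le C\log\log(16/\varepsilon)$. Since $w\le1$, we obtain

$$
\int_0^T\mathcal D\,dt\le C\log\log(16/\varepsilon).
$$

As $\rho=\sqrt{2p/3}$, it remains to prove that $\|\Delta^2_\varepsilon\sqrt p\|_2^2\le C\varepsilon^2\mathcal D$ at each time. Write

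$$
\sqrt p=\sqrt{p+h}-f_1+f_2,\qquad f_1=\sqrt{\frac h{1+z}},\qquad0\le f_2\le\frac{\sqrt{hz}}{1+z}.
$$

We have $\|f_2\|_2^2\le C\varepsilon^2\mathcal D$. Also $(\partial_xf_1)^2=\frac z{4(1+z)^3}\frac{p_x^2}p$, so $\|\Delta_\varepsilon^2f_1\|_2^2\le C\varepsilon^2\mathcal D$.

For the main term, apply Lemma A.1 with $P=p+h$. Here $\omega=\zeta/(1+z)$, where $\zeta=t|p_x|/\varepsilon$. We must show that $\int|q|\bar\omega\le C\mathcal D$. Define

$$
N(z,\zeta)=\log\Big(1+\frac\zeta{\sqrt{e+z}}\Big),\qquad M=\frac N{N+l}.
$$

This function has three properties:

$$
M\ge c\,\bar\omega,\qquad M\le w(z)\Big(1+\frac{\zeta^2}z\Big),\qquad z|\partial_zM|\le w(z). \tag{A.4}
$$

For the first, $M$ is increasing and concave in $\zeta$, vanishes at $\zeta=0$, and is at least $c$ at $\zeta=1+z$. The second follows from $M\le N/l\le w\zeta/\sqrt z$. The third follows from $|\partial_zM|\le1/((e+z)l)$.

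Since $\zeta^2/z=tp_x^2/p$, the second property gives $\int M/t\le\mathcal D$. Next let

$$
\Gamma(p,v)=\int_0^vM(p/h,\,t|v'|/\varepsilon)\,dv' .
$$

The third property gives $|\Gamma_p|\le|v|w/p$. Integrating $\partial_x[\Gamma(p,p_x)]$ over $\mathbb T$, we get $\int Mq=-\int\Gamma_pp_x\le\mathcal D$. Finally, by (A.1) and the first property,

$$
\int|q|\,\bar\omega\le C\int M\Big(q+\frac Ct\Big)\le C\mathcal D .\qquad∎
$$

## Appendix B. Proof of Proposition 4.3

Here the pressure $p=\frac32\beta^2$ solves $p_t=2pp_{xx}+p_x^2$. For $t>0$ it is Lipschitz in space, smooth where positive, and satisfies $p_{xx}\ge-1/(4t)$ [1, 17]. If $\beta$ is supported in $|x|<R$ up to time $1$, the convexity of $p+x^2/(8t)$ gives $p\le R^2/(8t)$. Thus $\beta(1,\cdot)\le R/3$, and the mass is at most $R^2$.

We construct solutions $\beta^j$ inductively, supported in $|x|<R_j$ for $0<t\le1$, such that

$$
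\kappa_j:=\frac1{R_j}\int_0^1\|\Delta_1^2\beta^j\|_2^2\,dt\ge cj. \tag{B.1}
$$

Start from $\beta^0=0$ and a large constant $R_0$.

**Step 1: adding a generation.** Write $R=R_j$ and $D=R^{11}$, and let

$$
\phi(t,x)=\frac{R^{20}t^{1/2}-x^2}{8t}.
$$

This function solves the pressure equation, and $\phi_+$ is a Barenblatt pressure of radius $R^{10}t^{1/4}$.

Pack $\{R^{10}+1\le|x|\le D\}$ with at least $(1-C/R)D/R$ disjoint intervals of length $2R+2$. Centre a translate of $\beta^j$ in each. For $t\le1$, let $\beta$ be the sum of these translates and the Barenblatt solution. Continue it as a solution up to $t=R^4$. For $t\le1$ the second differences of the summands have disjoint supports, so

$$
\int_0^1\|\Delta_1^2\beta\|_2^2\,dt\ge(1-C/R)\kappa_jD. \tag{B.2}
$$

**Step 2: locating the new front.** Define $\Phi$ on $(-\infty,R^{20}]$ by

$$
\Phi'=1-R/\sqrt\Phi,\qquad\Phi(R^{20})=R^{20}.
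$$

Then $\Phi>R^2$, $\Phi(v)\ge v$ and $2\Phi\Phi''+(\Phi')^2=\Phi'$. Consequently $P=\Phi(\phi)$ satisfies

$$
P_t-2PP_{xx}-P_x^2=2\Phi'(\phi)\,(\phi-\Phi(\phi))\,\phi_{xx}\ge0 .
$$

By comparison from time $1$, we have $\phi_+\le p\le\Phi(\phi)$ for $1\le t\le R^4$. Moreover,

$$
\int_{4R^2}^{R^{20}}\frac{dv}{1-R/\sqrt v}\le\int_0^{R^{20}}\Big(1+\frac{2R}{\sqrt v}\Big)dv=R^{20}+4D .
$$

Hence $p\le4R^2$ wherever $\phi\le-4D$.

This has two consequences. First, $p\le4R^2$ for $|x|\ge x_1:=D+16R^4$, and $p(1,\cdot)=0$ there. Comparison with the travelling wave $(t+4R^2+x_1-|x|)_+$ keeps the support inside

$$
|x|<R_{j+1}:=D+20R^4 .
$$

Second, $|\phi|\le4D$ on the layer

$$
\Omega_t=\{10R\le\beta\le20R\}=\{150R^2\le p\le600R^2\}.
$$

So $\Omega_t$ lies within $32R^4$ of the two Barenblatt fronts, and $|\Omega_t|\le128R^4$.

**Step 3: the layer is steep.** Use (3.1) with $h=10R$ and $u=0$. At time $R^4$, the bound $p\ge\phi$ gives $\beta\ge2h$ on a set of measure at least $D$. Thus $\int|G(\beta)|\ge\frac32h^2D$ at that time. At time $1$,

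$$
\int|G(\beta)|\le3h^2R^{10}+2hRD\le\tfrac12h^2D .
$$

Since $G\le0$, we conclude that

$$
\int_1^{R^4}\!\!\int_{\Omega_t}p_x^2\ge3h^2D\geq R^{13}.
$$

Call a point of $\Omega_t$ *steep* if $|p_x|\ge50p$. The other points contribute at most $CR^4\cdot R^4\cdot R^4=CR^{12}$. So the steep points contribute at least $\frac12R^2D$.

**Step 4: steep points produce large second differences.** Fix $t\ge1$ and translate a steep point to $0$. The function $\tilde p=p+x^2/8$ is convex, so

$$
M:=\max_\pm\tilde p(\pm1)\ge|p_x(0)|\ge50p(0)\geq 50.
$$

After a reflection, $\tilde p(1)=M$. For $0\le x\le\frac1{50}$, convexity gives $p(x)\le M/25$ and $p(x+1)\ge M-1\ge0.81M$. Therefore $\Delta_1^2\sqrt p\,(x)\ge\frac12\sqrt M$ on this interval. The integral of $|\Delta_1^2\beta|^2$ over the unit neighbourhood of a steep point is thus at least $c|p_x|$.

Since $p_{xx}\ge-\frac14$, two steep points on the same level of $p$, with slopes of the same sign, are more than $1$ apart. On each level the neighbourhoods therefore have bounded overlap. The coarea formula gives

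$$
\int_{\rm steep}p_x^2\,dx=\int_{150R^2}^{600R^2}\sum_{\substack{x\text{ steep}\\p(x)=v}}|p_x(x)|\,dv\le CR^2\|\Delta_1^2\beta\|_2^2 .
$$

Together with Step 3, this shows that

$$
\int_1^{R^4}\|\Delta_1^2\beta\|_2^2\,dt\ge cD. \tag{B.3}
$$

Set $\beta^{j+1}(t,x)=R^2\beta(R^4t,x)$. This rescaling preserves both the equation and the time integral of $\|\Delta_1^2\beta\|_2^2$. By (B.2) and (B.3),

$$
\kappa_{j+1}\ge(1-C/R_j)(\kappa_j+c).
$$

If $R_0$ is large, then $\prod_j(1-C/R_j)\ge\frac12$, and (B.1) follows.

**Step 5: localization in frequency.** Let $\beta=\beta^j$ and $R=R_j$, so that $j\asymp\log\log R$. Put $\mathcal S_0(\zeta)=\int_0^1|\hat\beta_t(\zeta)|^2dt\le R^4$. By (B.1) and Plancherel's theorem,

$$
\int_0^\infty\sin^4(\pi\zeta)\,\mathcal S_0(\zeta)\,d\zeta\ge cRj. \tag{B.4}
$$

Choose $\alpha\geq4/R$ so that $\alpha\beta(16\alpha^2R^2t,4Rx)$ has mass one. This is a solution on $\mathbb T$ for $0<t\le(4\alpha R)^{-2}\le1$. Apply Proposition 3.3 to it with $V=W=0$, starting from arbitrarily small positive times. Undoing the scaling gives

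$$
\int_0^1\|\Delta_a^2\beta\|_2^2\,dt\le Ca^2R\log\log(64R/a)\qquad(0<a\le R).
$$

With $a=1/(4\zeta_0)$, this yields

$$
\int_{\zeta_0}^{2\zeta_0}\mathcal S_0\le C\zeta_0^{-2}R\log\log(256R\zeta_0)\qquad(\zeta_0\ge1/R).
$$

Summing over dyadic intervals, the ranges $\zeta>B$ and $1/R<\zeta<1/B$ contribute at most $CRj/B$ to (B.4). The range $\zeta\le1/R$ contributes at most $C$. For a large constant $B$ we therefore have $\int_{1/B}^B\mathcal S_0\ge cRj$.

Finally, the mass bound gives $0\le\mathcal S_0-\mathcal S\le1$. So the same lower bound holds for $\mathcal S$ when $j$ is large. ∎
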